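# Near-optimal subsamples for data-dependent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The data-dependent kernels of Lever et al. (2011) measure functions on a small subsample and interpolate them over the remaining data. We ask how well this subsample can be chosen. For every diagonally dominant regularizer, including every graph Laplacian with a ridge, we find in polynomial time $5k+1$ points whose average error is no larger than that of the best $k$ points. We also find $O(k/\epsilon)$ points whose uniform error is within a factor $1+\epsilon$ of that of the best $k$. These bounds do not depend on the graph, the base kernel or any condition number. Under the small-set expansion hypothesis the factor 5 cannot be brought below 2. For iterated Laplacians of any order $p>1$, no constant factor is achievable unless P = NP.

## 1 Introduction

Unlabeled data can be built into a kernel by adding a graph smoothness penalty to its norm (Sindhwani et al., 2005). The resulting kernel is expensive to form and to evaluate. Lever et al. (2011) reduce both costs by measuring a function only on a subsample and penalizing its smoothest interpolant. They draw the subsample at random.

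A random subsample can be arbitrarily worse than the best one, so it is natural to ask whether we can compete with the best. This is a subset selection problem whose Gram matrix is the inverse of the regularizer. For general Gram matrices such problems are hard even to approximate (Natarajan, 1995; Foster et al., 2015), and the known guarantees depend on a submodularity ratio or a restricted condition number $\kappa$ (Das and Kempe, 2011; Zhang, 2011). The strongest that we know uses $O(\kappa k)$ variables to match the best $k$ (Axiotis and Sviridenko, 2021), and Lin et al. (2026) give a conditional barrier to removing $\kappa$. In our problem $\kappa$ is unbounded already on a two-vertex graph.

Choosing the subsample is also a problem of experimental design with correlated errors (Sacks and Ylvisaker, 1966). For this there are relaxations, greedy methods and instance-dependent bounds (Liu et al., 2016; Jagalur-Mohan and Marzouk, 2021). Guarantees free of conditioning are known for the total conditional variance of a Gaussian free field, because that objective is supermodular (Mahalanabis and Štefankovič, 2012; Fornace and Lindsey, 2024). Supermodularity fails once a base kernel is involved.

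We show that diagonal dominance removes the dependence on conditioning for every base kernel. A single point may be nearly useless until a second is added, but no larger groups need be considered: the benefit of any set is bounded, in the semidefinite order, by the benefits of its points and pairs. A sharper form of this inequality shows that a local search matches the best $k$ points using $5k+1$. The same inequality gives a uniform approximation of the kernel, a constant-factor guarantee with no extra points, and a nearly-linear time method at a polylogarithmic cost in the number of points. Among powers of a Laplacian, the constant-factor guarantee holds for orders $p\le1$ and is NP-hard to obtain for every $p>1$.

### 1.1 Preliminaries

We identify the data sample with $V=\{1,\dots,n\}$. A function $h$ and its vector of values on $V$ are denoted by the same letter. We write $M_{AB}$ for a submatrix, $\|M\|$ for the spectral norm and $\preceq$ for the semidefinite order on matrices or kernels.

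A symmetric matrix $M$ is diagonally dominant (s.d.d.) if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. It can then be written as

$$M=\sum_e b_eb_e^\top, \tag{1}$$

where each $b_e$ is a multiple of some $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$. Schur complements of a positive definite s.d.d. matrix are s.d.d. (Carlson and Markham, 1979).

The regularizer $Q$ is positive definite throughout. For a Laplacian $L$ we take $Q=L+\gamma I$, with an arbitrarily small ridge $\gamma>0$. Running times count real arithmetic operations unless the input is said to be rational. In Theorem 3.3 we also treat eigendecompositions and roots of univariate polynomials as exactly computable.

## 2 Review of subsampled semi-supervised kernels

For $T\subseteq V$, let $\widehat Q_T$ be the $n\times n$ matrix with $((Q^{-1})_{TT})^{-1}$ in its $T\times T$ block and zeros elsewhere. This block is the Schur complement of $Q$ onto $T$, and (Lever et al., 2011, Theorem 3.2)

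$$h^\top\widehat Q_Th=\min\{f^\top Qf: f|_T=h|_T\}. \tag{2}$$

The minimizer $h^*=Q^{-1}\widehat Q_Th$ is the $Q$-orthogonal projection of $h$ onto the span of the $Q^{-1}\mathbf e_v$, $v\in T$. Thus $\widehat Q_T$ increases from $0$ to $Q$ as $T$ grows, by a rank-one matrix for each added point.

Given a base kernel $K$ and $\eta>0$, the subsampled kernel $\breve K_T$ is the reproducing kernel for the squared norm $\|h\|_K^2+\eta h^\top\widehat Q_Th$. The full kernel of Sindhwani et al. (2005) is $\widetilde K=\breve K_V$.

To measure the error of a subsample, fix a positive semidefinite matrix $W$ and put

$$E_T=W^{1/2}(Q-\widehat Q_T)W^{1/2},\qquad F(T)=\operatorname{tr}E_T.$$

We call $F(T)$ the *average error*, since it is the mean of $(h-h^*)^\top Q(h-h^*)$ for $h\sim N(0,W)$. We call $\|E_T\|$ the *uniform error*. For $1\le k<n$ our benchmarks are

$$F_k=\min_{|S|\le k}F(S),\qquad \theta_k=\min_{|S|\le k}\|E_S\|.$$

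The main case is when $W$ is $\eta$ times the Gram matrix of $\widetilde K$ on $V$. The unit ball of $\mathcal H_{\widetilde K}$, restricted to $V$, is then the image of the Euclidean unit ball under $(W/\eta)^{1/2}$. Hence

$$\|E_T\|=\sup_{h\neq0}\Big(1-\|h\|^2_{\breve K_T}\big/\|h\|^2_{\widetilde K}\Big).$$

By the inclusion theorem of Aronszajn (1950), $\|E_T\|\le\theta<1$ is equivalent to

$$\widetilde K\preceq\breve K_T\preceq(1-\theta)^{-1}\widetilde K \tag{3}$$

on the whole input space.

Our results hold for every $W$. For example, $W=hh^\top$ asks for the best interpolation of one function, and $W=Q^{-2}$ gives the conditional variance mentioned above. Replacing $Q$ by $DQD$, with $D$ positive diagonal, replaces $\widehat Q_T$ by $D\widehat Q_TD$. Results for s.d.d. regularizers therefore cover normalized Laplacians too.

## 3 A general method for choosing the subsample

Fix a current subsample $T$. For $B\subseteq V\setminus T$ and $v\in T$, the effects of an addition and of a deletion are

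$$\Delta_B=\widehat Q_{T\cup B}-\widehat Q_T,\qquad \Gamma_v=\widehat Q_T-\widehat Q_{T\setminus\{v\}}.$$

Write $\Lambda=\widehat Q_T$ and $\beta=\Lambda h$. Minimizing over the values of $h$ on a set $U\subseteq T$ gives

$$h^\top(\widehat Q_T-\widehat Q_{T\setminus U})h=\beta_U^\top\Lambda_{UU}^{-1}\beta_U,\qquad h^\top\Gamma_vh=\beta_v^2/\Lambda_{vv}. \tag{4}$$

All of our algorithms rest on the following comparison of $T$ with an arbitrary competitor $S$.

**Theorem 3.1.** *Let $Q$ be s.d.d., let $S,T\subseteq V$, and put $A=S\setminus T$ and $U=T\setminus S$. There are weights $p_B\ge0$, indexed by the one- and two-element subsets of $A$, and weights $c_v\in[0,1]$, indexed by $U$, such that*

$$\sum_Bp_B=|A|,\qquad \sum_vc_v\ge|T|-|S|,$$

*and*

$$\Delta_A\preceq\sum_Bp_B\Delta_B, \tag{5}$$

$$\widehat Q_S-\widehat Q_T\preceq\sum_B\frac{2p_B}{|B|}\Delta_B-\frac12\sum_vc_v\Gamma_v, \tag{6}$$

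$$\frac12\sum_vc_v\Gamma_v\preceq(Q-\widehat Q_S)+(Q-\widehat Q_T). \tag{7}$$

*Proof.* Let $M$ be the Schur complement of $Q$ onto $S\cup T$, and let $N=M_{AA}$. For subsets of $S\cup T$, minimizing in two stages shows that (2) holds with $M$ in place of $Q$. We may therefore work with vectors on $S\cup T$.

Decompose $M$ as in (1). Let $a_e$ be the restriction of $b_e$ to $A$, let $B_e$ be its support, and set

$$p_e=a_e^\top N^{-1}a_e,\qquad p_B=\sum_{e:B_e=B}p_e,\qquad c_v=\Lambda_{vv}/M_{vv}.$$

Since $N=\sum_ea_ea_e^\top$, we have $\sum_ep_e=|A|$. For $v\in U$ we have $M_{Av}=\sum_eb_{e,v}a_e$. The triangle and Cauchy–Schwarz inequalities give

$$0\le M_{vv}-\Lambda_{vv}=M_{vA}N^{-1}M_{Av}\le\Big(\sum_e|b_{e,v}|\sqrt{p_e}\Big)^2\le M_{vv}\sum_{e:b_{e,v}\ne0}p_e.$$

If $p_e>0$, then $b_e$ has at most one nonzero entry outside $A$. Hence $\sum_v(1-c_v)\le|A|$, which is $\sum_vc_v\ge|T|-|S|$.

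Now fix $h$. Let $h^*$ be its interpolant from $T$ and let $r=h-h^*$. Then $r$ is supported on $A$, while $Mh^*=\beta$ is supported on $T$. By (2), for $B\subseteq A$,

$$h^\top\Delta_Bh=\min\{z^\top Nz: z\in\mathbb R^A,\ z|_B=r|_B\}.$$

If $a$ is supported on $B$, then $a^\top r=a^\top z$ for each such $z$. Cauchy–Schwarz gives

$$(a^\top r)^2\le(a^\top N^{-1}a)\,h^\top\Delta_Bh. \tag{8}$$

Applying this to each term of $h^\top\Delta_Ah=r^\top Nr=\sum_e(a_e^\top r)^2$ proves (5).

Next let $y$ be supported on $U$. The vector $h^*+r-y$ agrees with $h$ on $S$, so (2) gives

$$h^\top(\widehat Q_S-\widehat Q_T)h\le-2\beta^\top y+\sum_e\big(b_e^\top(r-y)\big)^2.$$

If $|B_e|=2$, the term indexed by $e$ equals $(a_e^\top r)^2$. Otherwise, since $b_e$ has at most two nonzero entries, the term is at most $2(a_e^\top r)^2+2\sum_{v\in U}b_{e,v}^2y_v^2$. Use $\sum_eb_{e,v}^2=M_{vv}$, choose $y_v=\beta_v/(2M_{vv})$ and apply (4). We obtain

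$$h^\top(\widehat Q_S-\widehat Q_T)h\le\sum_{e:B_e\ne\emptyset}\frac{2}{|B_e|}(a_e^\top r)^2-\frac12\sum_vc_v\,h^\top\Gamma_vh.$$

Bounding the first sum by (8) proves (6). Bounding it instead by $2h^\top\Delta_Ah\le2h^\top(Q-\widehat Q_T)h$ proves (7). □

We use (6) to analyze a forward–backward search, in the spirit of Zhang (2011), which may add two points at once. Put $\delta=1/(8k)$. A *move at price $\lambda$* is either of the following:

- Add a set $B$ of one or two points, if this lowers $F$ by at least $\lambda|B|$.
- Delete one point, if this raises $F$ by at most $(1-\delta)\lambda$.

Assume $F(\emptyset)>0$, since otherwise there is nothing to do. Start from $T=\emptyset$ and $\lambda=2F(\emptyset)$, where no move is available. In each *stage*, multiply $\lambda$ by $1-\delta$ and make moves until none is available. Stop as soon as $|T|\ge5k$, or a stage has made $80k^2$ moves, or a stage ends with $\lambda\le\epsilon F(\emptyset)/(4k)$.

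**Theorem 3.2.** *Let $Q$ be s.d.d. and $0<\epsilon\le1/2$. The search stops after $O(k^3\log(k/\epsilon))$ moves with*

$$|T|\le5k+1,\qquad F(T)\le F_k+\epsilon F(\emptyset).$$

*For rational $Q$ and $W$, a set with $|T|\le5k+1$ and $F(T)\le F_k$ can be found in deterministic polynomial time.*

*Proof.* There are $O(k\log(k/\epsilon))$ stages, so the bounds on the number of moves and on $|T|$ follow from the stopping rules.

Suppose that no move is available at price $\lambda$ and that $t=|T|\le5k-1$. Take the trace of (6) against $W$, with $S$ optimal:

$$F(T)-F_k\le2\lambda k-\tfrac12(1-\delta)\lambda(t-k)\le\tfrac12\lambda(5k-t)+\tfrac14\lambda\le\tfrac34\lambda(5k-t). \tag{9}$$

This proves the error bound under the third stopping rule.

The next stage has price $\lambda'=(1-\delta)\lambda$. Put $\mu=(1-\delta/2)\lambda'$ and

$$\Psi(T)=F(T)-F_k-\mu(5k-|T|).$$

Since $\mu\ge\frac34\lambda$, (9) shows that $\Psi\le0$ when the stage begins. Every move lowers $\Psi$ by at least $\delta\lambda'/2$. If $|T|$ reaches $5k$ or more, then $\Psi\le0$ gives $F(T)\le F_k$. If the stage makes $80k^2$ moves, then $\Psi\le-5k\lambda'$, and again $F(T)\le F_k$.

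For rational input, all values of $F$ are rationals of polynomial bit length. Choosing $\log(1/\epsilon)$ polynomially large makes $\epsilon F(\emptyset)$ smaller than any nonzero difference between them. □

The uniform error is not linear in $\widehat Q_T$. To control it we alternate between adding points, using (5), and deleting points, using (7). The proof is in the appendix.

**Theorem 3.3.** *Let $Q$ be s.d.d. and $0<\epsilon\le1$. Given a positive $\theta\ge\theta_k$, a set with*

$$|T|=O(k/\epsilon),\qquad \|E_T\|\le(1+\epsilon)\theta$$

*can be found in time polynomial in $n$, $1/\epsilon$ and $\log(2+\|E_\emptyset\|/\theta)$. The implied constant is absolute.*

Thus if some $k$ points achieve (3), we find $O(k/\epsilon)$ points that achieve it with $(1+\epsilon)\theta$ in place of $\theta$, provided this is below 1. When $\theta_k$ is unknown, try a geometric sequence of values of $\theta$ and abandon any run that exceeds its bounds.

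If no extra points are allowed, a constant fraction of the optimum can still be secured. Define the *retained energy* and the *information gain* by

$$G(T)=\operatorname{tr}(W\widehat Q_T),\qquad \mathcal I(T)=\log\det(I+W\widehat Q_T).$$

**Theorem 3.4.** *Let $Q$ be s.d.d., let $k$ be even, and take either $G$ or $\mathcal I$ as the objective. Starting from $\emptyset$, add the best set of at most two points, $k/2$ times. The result attains at least a fraction $1-e^{-1/2}>0.39$ of the maximum over all sets of $k$ points.*

*Proof.* Let $S$ be optimal and suppose that $A=S\setminus T$ is nonempty. We claim that some $B$ with $|B|\le2$ gains at least $1/k$ of what $A$ would gain. For $G$ this follows by taking the trace of (5) against $W$.

For $\mathcal I$, put $C=I+W^{1/2}\widehat Q_TW^{1/2}$ and $X_B=C^{-1/2}W^{1/2}\Delta_BW^{1/2}C^{-1/2}$. The gain of $B$ is $\log\det(I+X_B)$. Since $X_A$ has rank at most $|A|$, the arithmetic–geometric mean inequality and (5) give

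$$\log\det(I+X_A)\le|A|\log\Big(1+\frac{\operatorname{tr}X_A}{|A|}\Big)\le|A|\max_B\log(1+\operatorname{tr}X_B)\le k\max_B\log\det(I+X_B).$$

As in Nemhauser et al. (1978), each step now multiplies the gap to the optimum by at most $1-1/k$. □

### 3.1 Interpreting the exchange inequality

Let $Q$ be a Laplacian with a ridge, and regard the ridge as edges to a ground vertex. Then $N$ describes the network obtained by merging $T$ with the ground and eliminating all other vertices outside $A$. The weights $p_B$ are the edge probabilities of its random spanning tree, and $\sum_Bp_B=|A|$ is the theorem of Foster (1949). The algorithms do not know this network, but each of its edges is among the $O(n^2)$ points and pairs that they examine. The idea of enlarging an ill-conditioned dictionary by a few linear combinations also appears in Kelner et al. (2023), for covariances with few outlying eigenvalues.

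There is a Bayesian reading as well. The kernel $\breve K_T$ is the posterior covariance of a Gaussian process with covariance $K$, observed on $T$ through noise of covariance $(\eta Q)^{-1}$. When $W$ is $\eta$ times the Gram matrix of $K$, the mutual information is $\mathcal I(T)/2$. Theorem 3.4 is therefore a constant-factor approximation for Bayesian D-optimal design, with any prior and with free-field noise on any graph.

## 4 Complexity analysis

The algorithms above examine all pairs, so they are not nearly-linear. An approximately best pair can be found much faster with an s.d.d. solver.

**Lemma 4.1.** *(Koutis et al., 2011) Let $M$ be an $n\times n$ positive definite s.d.d. matrix with $s$ nonzero entries. A system $Mx=b$ can be solved to relative error $\epsilon$ in the norm $(x^\top Mx)^{1/2}$ in expected time $s\operatorname{polylog}(n)\log(1/\epsilon)$.*

The theorems of this section are proved in the appendix.

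**Theorem 4.2.** *Let $Q$ be s.d.d. with $s$ nonzero entries, let $0<\epsilon\le1/2$, and let $W=\Phi\Phi^\top$ for a given $\Phi\in\mathbb R^{n\times d}$. With high probability, a set with*

$$|T|=O\big(k\log^2n\,\log(1/\epsilon)\big),\qquad F(T)\le F_k+\epsilon F(\emptyset)$$

*can be found in expected time $kds\cdot\operatorname{polylog}(n,1/\epsilon,\|Q\|\|Q^{-1}\|)$.*

If the base kernel has $d\le n$ features, with feature matrix $\Phi_0$, then the Gram matrix of $\widetilde K$ is $\Phi_0(I+\eta\Phi_0^\top Q\Phi_0)^{-1}\Phi_0^\top$. The required factor $\Phi$ then costs $O(ds+nd^2)$ operations.

Some loss in Theorems 3.2 and 3.4 is unavoidable under the *small-set expansion hypothesis* of Raghavendra and Steurer (2010). It asserts that for each $\gamma>0$ there is $\delta_0>0$ for which the following is NP-hard. Given the normalized adjacency matrix $P$ of a regular graph, and with $j$ equal to $\delta_0$ times the number of vertices, distinguish between these cases:

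- Some set $X$ of $j$ vertices has $\mathbf 1_X^\top P\mathbf 1_X\ge(1-\gamma)j$.
- Every set $X$ of $j$ vertices has $\mathbf 1_X^\top P\mathbf 1_X\le\gamma j$.

**Theorem 4.3.** *Assume this hypothesis, and fix $0<\rho\le1$ and $\alpha<2\rho$. It is NP-hard to find $T$ with $|T|\le\alpha k$ and $G(T)\ge\rho\max_{|S|\le k}G(S)$. This holds even when $Q$ is a Laplacian with a ridge and $W$ has rank one.*

Since $F(T)=F(\emptyset)-G(T)$, the best possible factor in Theorem 3.2 lies between 2 and 5. The best possible fraction for $G$ in Theorem 3.4 lies between $0.39$ and $1/2$.

### 4.1 Higher order regularizers

Lever et al. (2011) also construct their kernels efficiently for iterated regularizers such as $Q=(L+\gamma I)^p$. For $0<p<1$ this matrix is a positive multiple of

$$\int_0^\infty\big(I-e^{-t(L+\gamma I)}\big)\,t^{-1-p}\,dt.$$

The exponential is entrywise nonnegative with row sums at most 1. So $Q$ is s.d.d., and Section 3 applies. For $p>1$, choosing the subsample becomes intractable.

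**Theorem 4.4.** *Fix real numbers $p>1$, $\alpha\ge1$ and $0\le a<p-1$. Given a Laplacian $L$, a vector $h$ and an integer $k$, let $Q=(L+\frac12I)^p$ and $W=hh^\top$. It is NP-hard to find $T$ with $|T|\le\alpha k$ and $F(T)\le n^aF_k$.*

For the base kernel $K(x,x')=h(x)h(x')$, the kernel $\widetilde K$ is a multiple of $K$, and the average and uniform errors coincide. Both lower bounds therefore apply to the kernel problem of Section 2.

## 5 Examples

### 5.1 Single points do not suffice

Let $Q=I+w(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^\top$ and $W=hh^\top$, where $h=(1,-1,2,\dots,2)$. Either of the first two points alone retains energy $(1+2w)/(1+w)<2$. Together they retain $4w+2$. Every other point retains 4.

Thus $F_2\le4(n-2)$, while any set that misses one of the first two points has error greater than $4w$. Greedy selection of single points takes all the other $n-2$ points first. A uniform subsample of $t$ points contains both with probability at most $(t/n)^2$. Both methods have unbounded error ratio as $w\to\infty$. The restricted condition number is $1+2w$, so the earlier guarantees are vacuous in this limit.

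### 5.2 Neighboring points do not suffice

Let $h$ be a nonconstant linear function on an unweighted path, and let the ridge tend to zero. The two endpoints retain all the energy, while two neighbors retain a fraction $1/(n-1)$. The search in Theorem 4.2 must therefore look beyond the edges of the graph.

## 6 Conclusions

For diagonally dominant regularizers, the subsample defining a data-dependent kernel can be chosen to match the best one at a constant factor in size, whatever the conditioning. For powers of a Laplacian this is possible exactly up to order one, unless P = NP. We have not determined the best constant between 2 and 5, nor whether $O(k)$ points can be found in nearly-linear time. The algorithms have not been evaluated experimentally.

## A Proofs

### A.1 Proof of Theorem 3.3

Fix $S$ with $|S|\le k$ and $E_S\preceq\theta I$. The first lemma is a barrier argument in the style of Batson et al. (2012), with a potential modeled on that of Karmarkar (1984).

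**Lemma A.1.** *If $g>0$ and $\|E_{T_0}\|\le\theta+2g$, we can add at most $10k(1+\theta/g)$ points to $T_0$ to obtain $T$ with $\|E_T\|\le\theta+g$.*

*Proof.* Put $u=\theta+g$ and $\sigma=g/u$. Use block notation in which the first block is spanned by the top $k$ eigenvectors of $E_{T_0}$ and the second is its orthogonal complement. The matrix $E_{T_0}$ differs from $E_{T_0\cup S}\preceq\theta I$ by a matrix of rank at most $k$, so its $(k+1)$th eigenvalue is at most $\theta$. Hence $(E_T)_{22}\preceq\theta I$ for every $T\supseteq T_0$.

For such $T$, let $P=uI-E_T$, so that $P_{22}\succeq gI$. Define

$$J=\begin{pmatrix}I\\-P_{22}^{-1}P_{21}\end{pmatrix},\qquad \Sigma_T=J^\top PJ,\qquad Z_T=I-\Sigma_T/g.$$

Here $\Sigma_T$ is the $k\times k$ Schur complement of $P$. Therefore $\|E_T\|\le u$ if and only if $Z_T\preceq I$. Since $P_{21}=0$ at $T_0$, we have $Z_{T_0}\preceq2I$. Since $\Sigma_T\preceq uI$, we always have $Z_T\succeq(1-1/\sigma)I$.

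Adding $B$ replaces $P$ by $P+X_B$, where $X_B=W^{1/2}\Delta_BW^{1/2}\preceq E_T$. A vector with first block $x$ has the form $Jx+z$, with $z$ in the second block. For such $z$ we have $z^\top PJ=0$ and $z^\top Pz\ge(g/\theta)z^\top X_Bz$. Thus

$$\begin{aligned}(Jx+z)^\top(P+X_B)(Jx+z)&\ge x^\top\Sigma_Tx+\frac g\theta\|X_B^{1/2}z\|^2+\|X_B^{1/2}(Jx+z)\|^2\\&\ge x^\top\Sigma_Tx+\sigma\|X_B^{1/2}Jx\|^2.\end{aligned}$$

Minimizing over $z$ gives $\Sigma_{T\cup B}-\Sigma_T\succeq\sigma J^\top X_BJ\succeq0$. By (5),

$$\sum_Bp_BX_B\succeq E_T-E_{T\cup S}\succeq gI-P.$$

Since $J^\top J\succeq I$, it follows that

$$\sum_Bp_B(Z_T-Z_{T\cup B})\succeq\sigma Z_T. \tag{10}$$

Let $\nu=2k/\sigma$. While $\lambda_{\max}(Z_T)>1$, define

$$\Psi(T)=\max_{l>\lambda_{\max}(Z_T)}\big[\log\det(lI-Z_T)-\nu\log l\big].$$

The maximum is attained because $\nu>k$. At a maximizer, $l\operatorname{tr}(lI-Z_T)^{-1}=\nu$, and so

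$$\operatorname{tr}\big[(lI-Z_T)^{-1}Z_T\big]=\nu-k\ge k/\sigma.$$

By (10) and $\sum_Bp_B\le k$, some $B$ with $|B|\le2$ satisfies $\operatorname{tr}[(lI-Z_T)^{-1}(Z_T-Z_{T\cup B})]\ge1$. Find one by enumeration and add it. This at least doubles $\det(lI-Z_T)$. So either we have finished, or $\Psi$ has risen by at least $\log2$.

Taking $l=3$ shows that $\Psi(T_0)\ge-\nu\log3$. For $l>1$ we have $lI-Z_T\preceq(l/\sigma)I$, so $\Psi\le k\log(1/\sigma)$ until we finish. The number of steps is at most $1+\nu\log_23+k\log_2(1/\sigma)\le5k/\sigma$. □

The second lemma deletes a strongly diagonally dominant subset, a device used for elimination by Kyng et al. (2016).

**Lemma A.2.** *If $u\ge\theta$ and $\|E_T\|\le u$, we can find $T'\subseteq T$ with $|T'|\le\frac56|T|+\frac k3$ and $\|E_{T'}\|\le41u$.*

*Proof.* Put $Y_v=W^{1/2}\Gamma_vW^{1/2}$. Consider the semidefinite program that minimizes $\|\sum_vx_vY_v\|$ over $x\in[0,1]^T$ with $\sum_vx_v\ge|T|-k$. The weights $c_v$ of Theorem 3.1, extended by zero, are feasible, and by (7) they have value at most $4u$. Compute a feasible $x$ of value at most $5u$, and let $T_1=\{v:x_v\ge1/2\}$. Then

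$$|T_1|\ge|T|-2k,\qquad \sum_{v\in T_1}Y_v\preceq10uI.$$

Give each ordered pair $(v,w)$ of distinct points of $T_1$ the weight $|\Lambda_{vw}|/\Lambda_{vv}$. Since $\Lambda$ is s.d.d., the total weight is at most $|T_1|$. Assign the points in turn to one of two classes, each time choosing the class that adds less internal weight. The internal weight is then at most $|T_1|/2$.

At least a third of the points therefore send weight at most $3/4$ into their own class. One class contains a set $U$ of at least $|T_1|/6$ such points, and diagonal dominance gives $\Lambda_{UU}\succeq\frac14\operatorname{diag}(\Lambda_{UU})$. By (4),

$$E_{T\setminus U}-E_T\preceq4\sum_{v\in U}Y_v\preceq40uI.$$

Take $T'=T\setminus U$. □

*Proof of Theorem 3.3.* We maintain $\|E_T\|\le\theta+g$, with $g/\theta$ a power of two. Start with $T=\emptyset$ and the least valid $g\ge\theta$.

While $g\ge2\theta$, apply Lemma A.2 with $u=2g$, which leaves error at most $82g$. Then apply Lemma A.1 eight times, with parameters $64g,32g,\dots,g/2$, and halve $g$. Each of these applications adds at most $20k$ points. A round thus takes size $t$ to at most $\frac56t+\frac k3+160k$, so the size at the end of a round never exceeds $962k$.

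Once $g=\theta$, apply Lemma A.1 with parameters $\theta/2^i$ for $i=1,\dots,\lceil\log_2(1/\epsilon)\rceil$. This adds at most $\sum_i10k(1+2^i)=O(k/\epsilon)$ points and leaves error at most $(1+\epsilon)\theta$. □

### A.2 Proof of Theorem 4.2

*Proof.* We add one or two points at each step. For the current $T$, put $\bar T=V\setminus T$, $Q'=Q_{\bar T\bar T}$ and $Y=Q'^{-1}(Q\Phi)_{\bar T}$. The columns of $Y$ are the interpolation residuals of the columns of $\Phi$, and $\operatorname{tr}(Y^\top Q'Y)=F(T)$. For $b\ne0$ define

$$\operatorname{score}(b)=\frac{\|Y^\top b\|^2}{b^\top Q'^{-1}b}.$$

In the proof of Theorem 3.1 we have $N^{-1}=(Q'^{-1})_{AA}$. Summing (8) over the columns of $\Phi$ shows that adding the support of $b$ lowers $F$ by at least $\operatorname{score}(b)$. For optimal $S$, the same proof gives

$$F(T)-F_k\le\operatorname{tr}(W\Delta_A)=\sum_{e:a_e\ne0}p_e\operatorname{score}(a_e).$$

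Each $a_e$ is a multiple of a difference of two elements of $\mathcal P=\{0\}\cup\{\pm\mathbf e_v:v\in\bar T\}$. So some such difference has score at least $(F(T)-F_k)/k$. It remains to find one whose score is within a factor $O(\log^2n)$ of the best.

Compute $Y$ with $d$ solves. Following Spielman and Srivastava (2011), use (1) to write $Q'=D^\top D$, where $D$ has $O(s)$ nonzero entries. Set $z(x)=\Omega DQ'^{-1}x$ for a Johnson–Lindenstrauss matrix $\Omega$ with $m=O(\log n)$ rows. This takes $m$ further solves. With high probability, $\|z(x)-z(x')\|^2$ is within a factor 2 of $(x-x')^\top Q'^{-1}(x-x')$ for all $x,x'\in\mathcal P$.

These distances occupy $O(\log(2\|Q\|\|Q^{-1}\|))$ dyadic scales. For each scale $\rho$, take $O(\log n)$ randomly shifted grids of side $2\sqrt m\rho$. In each occupied cell, pair every point with one representative of the cell. Among all these pairs, choose the one with the largest estimated score.

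Suppose the best pair has embedded distance in $(\rho/2,\rho]$. Its $\ell_1$ distance is at most $\sqrt m\rho$, so each grid separates it with probability at most $1/2$. With high probability it shares some cell, whose diameter is $2m\rho$. By the triangle inequality, one of its two points, paired with the representative, has at least a quarter of its numerator. The estimated denominator of that pair is at most $16m^2$ times as large. The chosen pair is therefore within a factor $O(m^2)$ of the best.

We use Lemma 4.1 with relative error $\epsilon'=\epsilon/\operatorname{poly}(n)$. By Cauchy–Schwarz, the error in $Y$ changes the square root of any score by at most $\epsilon'\sqrt{F(\emptyset)}$. The error in $z$ changes distances by a relative amount $O(\epsilon'\|\Omega\|_F)$. While $F(T)-F_k>\epsilon F(\emptyset)$, these errors affect only constants.

Each step thus multiplies $F(T)-F_k$ by at most $1-c/(k\log^2n)$, for an absolute $c>0$, until the target is met. So $O(k\log^2n\log(1/\epsilon))$ steps suffice, and each costs $ds$ times polylogarithmic factors. □

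### A.3 Proof of Theorem 4.3

*Proof.* Choose a rational $0<\gamma<(2\rho-\alpha)/40$ and take an instance $P$. We may assume $j\ge9$. On two copies of its vertex set, put

$$Q=\begin{pmatrix}(1+\gamma)I&-P\\-P&(1+\gamma)I\end{pmatrix},\qquad h=(\mathbf 1,-\mathbf 1),\qquad W=hh^\top,\qquad k=2j.$$

In the first case, let $S$ consist of both copies of $X$. The edges inside $S$ alone contribute $4\cdot\mathbf 1_X^\top P\mathbf 1_X$ to the energy of any interpolant. Hence $G(S)\ge2(1-\gamma)k$, and a set $T$ as in the theorem has $G(T)\ge2\rho(1-\gamma)k$.

In the second case, let $|T|\le\alpha k\le4j$, and let $X'$ be the set of vertices with a copy in $T$. Cover $X'$ by nine sets of size at most $j/2$. The union of any two lies in a set of size $j$, so $\mathbf 1_{X'}^\top P\mathbf 1_{X'}\le36\gamma j$. Extending $h|_T$ by zero in (2) gives

$$G(T)\le(1+\gamma)|T|+72\gamma j\le(\alpha+38\gamma)k<2\rho(1-\gamma)k.$$

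Evaluating $G(T)$ therefore distinguishes the two cases. □

### A.4 Proof of Theorem 4.4

*Proof.* For every constant $c$ the following is NP-hard (Bellare et al., 1993; see Arora et al., 1997). Given $q$ subsets of an $m$-element set and an integer $j\le q$, distinguish the existence of an exact cover by at most $j$ subsets from the absence of any cover by at most $cj$ subsets. Reductions from exact cover are standard in sparse regression. The task here is to realize one with a power of a Laplacian.

Take $c=2\alpha$. Make $\ell\ge\max(q,4\alpha j)$ copies of each element, and put $\tau=m\ell$ and $\gamma=1/(4q)$. Let $H\in\{0,\gamma\}^{\tau\times q}$ be $\gamma$ times the incidence matrix between copies and subsets. Set

$$Z=\begin{pmatrix}\tau I&-H^\top\end{pmatrix},\qquad R=I+\tau^{-1}Z^\top Z=\begin{pmatrix}(1+\tau)I&-H^\top\\-H&I+HH^\top/\tau\end{pmatrix}.$$

The absolute off-diagonal row sums are at most $\gamma\tau$ in the first block and at most $q\gamma+q\gamma^2<1/2$ in the second. So $R-\frac12I$ is s.d.d. Moreover $R$ is the identity on $\ker Z$, and its eigenvalues on the orthogonal complement are at least $\tau$.

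Let $\Pi$ be the orthogonal projection onto $\ker Z$, and let $h=\Pi(0,\gamma\mathbf 1)$, which is rational. Consider first $Q=R^p$, for which $Qh=h$. The projection property in Section 2 gives

$$\frac{(f^\top h)^2}{f^\top Qf}\le F(T)\le(h-x)^\top Q^{-1}(h-x) \tag{11}$$

for every nonzero $f$ vanishing on $T$ and every $x$ supported on $T$.

If $S$ is an exact cover with $|S|\le j$, take $x=(\tau\mathbf 1_S,0)$. Then $x-(0,\gamma\mathbf 1)=Z^\top\mathbf 1_S$, so $\Pi x=h$. Therefore

$$F(S)\le\tau^{-p}\|x\|^2\le j\tau^{2-p}.$$

Now suppose that $|T|\le2\alpha j$ and that the subsets in $T$ miss some element. Let $y$ be the indicator of the copies of that element outside $T$, so that $\|y\|^2\ge\ell/2$. The vector $f=(H^\top y/\tau,y)$ lies in $\ker Z$ and vanishes on $T$. It satisfies $f^\top h=\gamma\|y\|^2$ and $f^\top Qf=\|f\|^2\le q\gamma^2+\|y\|^2\le2\|y\|^2$. Therefore

$$F(T)\ge\gamma^2\ell/4.$$

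The ratio of the second bound to the first is $\tau^{p-1}/(64q^2jm)$.

To obtain a Laplacian we use the double cover of Gremban (1996), with vertices $v^\pm$. A negative off-diagonal entry $R_{vw}$ gives the edges $v^+w^+$ and $v^-w^-$, and a positive one gives $v^+w^-$ and $v^-w^+$, all of weight $|R_{vw}|$. Join $v^+$ to $v^-$ with weight equal to half the diagonal excess of row $v$ in $R-\frac12I$. The resulting Laplacian satisfies

$$(L+\tfrac12I)(f,-f)=(Rf,-Rf).$$

Take the target $(h,-h)$ and $k=2j$. Apply (11) with $(x,-x)$ and $(f,-f)$, where $f$ is built from the set of points that have a copy in $T$. Both bounds double, so their ratio is unchanged.

The graph has $n\le4\tau$ vertices. Since $a<p-1$, a polynomially large $\ell$ makes the ratio exceed $n^a$. If an exact cover by at most $j$ subsets exists, then the subsets represented in any $T$ satisfying the theorem must form a cover of size at most $2\alpha j$. Checking whether they do distinguishes the two cases. □
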